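# One Slice per Record: Slicing Is Statistically Complete for One-Shot Privacy on Similarity-Invariant Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Many private generative models are trained on a summary that is measured once, such as noisy projections, kernel embeddings or moments. We show that one summary can replace all of these on tasks that do not depend on the choice of origin, axes and unit. In the *wrapped slicing mechanism*, each record publishes one noisy random projection, taken at a random scale and reduced modulo $2\pi$. The mechanism is $\epsilon$-locally private.

Let $\epsilon\le1$, let the $N$ records be i.i.d. in the unit ball of $\mathbb R^d$, and let $\hat Q$ fit their slices in smoothed-sliced KL divergence. Apply the same random similarity to $\hat Q$ and to the population. With $N=\tilde O(dn^2/\epsilon^2)$, every non-interactive $O(1)$-locally private protocol on $n$ finite-precision records has nearly the same output law on both. For Gaussian-noise sketches computed by a trusted curator at a constant privacy level, $N=\tilde O(dn^4/\epsilon^2)$ suffices. Up to logarithmic factors, no $\epsilon$-locally private protocol gives either guarantee with fewer records.

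On data of covering dimension $s\ge2$, the same $\hat Q$ has Wasserstein error $\tilde O\big((d/(N\epsilon^2))^{1/(2s)}\big)$. For integer $s<d$, this is minimax optimal up to logarithms, even among fully interactive $\epsilon$-locally private protocols. We also give a family on which every one-shot mechanism is exponentially worse than a two-round protocol. All guarantees are statistical: we do not give a polynomial-time fitting algorithm.

## 1 Introduction

Sensitive data are collected once and analyzed many times, often for purposes that nobody foresaw. Differentially private (DP) synthetic data suit this pattern, because reusing them costs no further privacy. Training a generator with noisy gradients suits it less well, since every new architecture and every restart consumes more of the budget.

A popular alternative is to measure the data once and train only on the measurement. Proposals include random Fourier features [3, 7], Hermite features [4], sliced moments [5] and other generalized moments [6]. Greenewald, Yu, Wang and Xu [1], building on [2], publish noisy random projections of the records and fit a generator with a smoothed-sliced $f$-divergence. They prove consistency as the number of slices grows, in a limit where privacy has to be restored by subsampling. They ask for data-processing inequalities and sample-complexity bounds for their divergence.

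Each of these methods commits to a measurement before the model is known. The designer therefore faces the following question:

> *Is there one private measurement from which we can learn whatever any other one-shot measurement would have allowed us to learn?*

In this paper, we show that slicing is such a measurement for tasks that are invariant under translations, rotations and dilations, at a polynomial cost in sample size. We make three changes to the mechanism of [1]. Each record receives its own direction, the direction has a random length, and the noisy projection is reduced modulo $2\pi$.

The argument has a short outline. A private measurement of one record is a feature map of bounded norm in a Hilbert space. Averaging over translations diagonalizes this map in the Fourier basis. Averaging over rotations and dilations then spreads its spectrum evenly over directions and across an octave of scales. One wrapped slice samples all of these frequencies.

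Our contributions are as follows. Throughout, the records are i.i.d. in the unit ball and $\epsilon\le1$.

- **Domination.** After a random similarity, the power of any finite-precision one-shot mechanism to distinguish two distributions is bounded by their smoothed-sliced divergence, plus a truncation term (Theorem 1).
- **Completeness at the optimal cost.** A distribution fitted to the slices can replace the population in any such mechanism, again after a random similarity (Theorem 2). This transfers every similarity-invariant task that the mechanism solves on a cube of side $O(d)$ (Corollary 1). The sample size for the replacement guarantee is optimal up to logarithms (Theorem 3).
- **Minimax rates.** For Lipschitz generators with latent dimension $2\le s<d$, training on the slices matches the best $\epsilon$-locally private protocol up to logarithms, including the dependence on $d$ (Theorem 4).
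- **A limit for all one-shot methods.** In dimension $d\gtrsim\alpha^{-2}$, learning spherically symmetric distributions to Wasserstein error $\alpha$ takes $e^{c/\alpha}$ records in one shot at a constant privacy level. Polynomially many suffice in two rounds (Proposition 3).

### Additional Related Work

Non-interactive local privacy is polynomially equivalent to non-adaptive statistical queries [9]. Its power has been studied for classification [10, 11] and characterized for linear queries and agnostic learning [12]. In these works the measurement is chosen for the task. We know of no earlier result in which one fixed measurement replaces all the others, including those of a trusted curator.

Averaging a Hilbert-space embedding to make it translation invariant is a classical device [13], in the spirit of the Hunt–Stein theorem. Our conclusion resembles the universality of linear sketches for turnstile streams [14]. Periodic functions of random projections appear in [3, 7, 8].

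Locally private rates for estimating densities are studied in [15, 16]. One-round private clustering through dimension reduction appears in [17]. In the central model, [18] gives Wasserstein bounds in terms of intrinsic dimension, and [5, 6] give bounds in sliced Wasserstein distance. Theorem 4 concerns the local model and the full Wasserstein distance.

The quantitative Cramér–Wold inequalities of [19, 20] have exponents that deteriorate with the ambient dimension. Our Proposition 2 instead uses the covering numbers of one of the two measures. Its proof combines a Johnson–Lindenstrauss projection with a multiscale argument going back to [21].

The bound on the fitting error follows [22], and a similar reduction to point masses is used in [5]. Our lower bounds use the product structure of interactive transcripts, as do [23, 24].

The appendices contain all proofs.

## 2 Preliminaries and Problem Setup

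Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. We write $\mathrm{TV}$, $\mathrm{KL}$ and $\chi^2$ for the usual $f$-divergences, and $W_1$ for the Euclidean 1-Wasserstein distance. The letters $c,C$ denote positive constants that depend only on their subscripts. The notation $\tilde O$ hides powers of logarithms and of the bit precision $b$ defined below.

### 2.1 Local Differential Privacy

In a *local protocol*, each user holds one record. Users may speak many times, in an adaptively chosen order, and no user sees another's record. The transcript $z$, which includes any public randomness, then has a density
$$\prod_i f_i(z,x_i)$$
with respect to a data-independent measure. The factor $f_i$ is the product of the conditional likelihoods of the messages of user $i$.

**Definition 1.** A local protocol is *$\epsilon$-LDP* if $f_i(z,x)\le e^\epsilon f_i(z,x')$ for all $i,z,x,x'$. It is *non-interactive* if each user sends one message, which depends only on that user's record, that user's coins and a public seed.

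Interactive protocols include multi-epoch training in which users privatize their own gradients with total pure budget $\epsilon$.

### 2.2 One-Shot Mechanisms

The competing mechanisms take $n$ records from the cube $\mathcal X=[-2d-2,\,2d+2)^d$. We write $\mathcal M[P]$ for the output law of $\mathcal M$ on i.i.d. records from $P$.

**Definition 2.** A mechanism $\mathcal M$ is *one-shot with parameter $\rho$ and precision $b\in\mathbb N$* if for each $i\le n$ there are a channel $R_i$ and a probability measure $\nu_i$ such that:

1. the output of $\mathcal M$ can be generated from one sample of $R_i(x_i)$ together with the other $n-1$ records;
2. $\chi^2(R_i(x)\,\|\,\nu_i)\le\rho$ for all $x\in\mathcal X$;
3. $R_i(x)$ depends only on the grid cell $\lfloor2^bx\rfloor$.

Its *strength* is $S=n^2\rho$. If $\mathcal M$ is a non-interactive $\epsilon_0$-LDP protocol of precision $b$, possibly followed by post-processing, we may instead take $S=ne^{\epsilon_0}(e^{\epsilon_0}-1)^2$.

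The definition says that the private view of a record does not depend on the other records. It is preserved by post-processing, so it includes any training done after the measurement. Once inputs are rounded, it covers the following mechanisms.

- Non-interactive $\epsilon_0$-LDP protocols. Here $R_i$ outputs the seed and the $i$-th message, $\nu_i=R_i(0)$, and $\rho=(e^{\epsilon_0}-1)^2$.
- Curator sketches $\sum_i\phi(x_i)+\mathcal N(0,\tau^2I)$, where $\phi$ is a data-independent feature map of any dimension with $\|\phi\|\le1$. Here $R_i(x)$ outputs $\phi$ and $\phi(x)+\mathcal N(0,\tau^2I)$, and $\rho=e^{1/\tau^2}-1$.
- The mechanism of [1], with any number of slices of any dimension, whenever its Rényi privacy parameter of order two on $\mathcal X$ is finite. We may take $\ln(1+\rho)$ to be that parameter.

At a constant privacy level, $S\asymp n$ for local protocols and $S\asymp n^2$ for curator sketches.

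### 2.3 Frames and Invariant Tasks

A mechanism could be tailored to count the records in one arbitrary set. We exclude such prior knowledge by a change of coordinates.

**Definition 3.** A *frame* is a map $g(x)=\lambda Ox+t$ with $\lambda\in[1,2]$, $O$ orthogonal and $t\in[-2d,2d)^d$. In a *random frame*, $\ln\lambda$, $O$ and $t$ are independent and uniform. We write $gP$ for the image of $P$ under $g$. Note that $g\mathbb B\subset\mathcal X$.

A *task* specifies a set of distributions, called instances, and the correct answers for each. It is *invariant* if two conditions hold for every instance $P$ on $\mathbb B$ and every frame $g$. First, $gP$ is an instance. Second, a measurable rule depending only on $g$ converts correct answers for $gP$ into correct answers for $P$.

One example is learning a similarity-closed class to $W_1$ error $\alpha$. Generators that end in an unconstrained affine layer form such a class. Another example is $k$-means clustering with given multiplicative and additive errors.

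## 3 Main Results

We first define the mechanism and its divergence. We then compare it with one-shot mechanisms, and finally with adaptive ones. Fix $\epsilon\in(0,1]$, a sample size $N\ge3$ and a frequency range $\Omega\ge N$.

### 3.1 Wrapped Slicing Mechanism

**Definition 4.** Let $\kappa=\epsilon/5$ and $\sigma^2=2\ln(1/\kappa)$. For each record $x_i$, independently draw
$$\theta_i\sim\mathrm{Unif}(\mathbb S^{d-1}),\qquad \ln r_i\sim\mathrm{Unif}[-\ln\Omega,\ln\Omega],\qquad V_i\sim\mathcal N(0,\sigma^2).$$
The *wrapped slicing mechanism* publishes
$$U_i=r_i\theta_i,\qquad Y_i=U_i\cdot x_i+V_i \pmod{2\pi}.$$

**Proposition 1.** The wrapped slicing mechanism is non-interactive and $\epsilon$-LDP.

Put $\psi(y)=2\sum_{j\ge1}\kappa^{j^2}\cos(jy)$. Suppose a record has law $Q$. Given $U=u$, the density of $Y$ with respect to the uniform law on the circle is
$$p_Q(u,y)=1+\int\psi(y-u\cdot x)\,dQ(x).$$

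**Definition 5.** The *wrapped smoothed-sliced divergence* is
$$\mathrm{SD}(P\|Q)=\mathbb E_U\,\mathrm{KL}\big(p_P(U,\cdot)\,\|\,p_Q(U,\cdot)\big).$$

**Remark 1.** Without wrapping, this is the smoothed-sliced KL divergence of [1] for one-dimensional slices, averaged over the smoothing level $\sigma/r$. Wrapping can only decrease the divergence, so Theorem 1 and Proposition 2 also hold for that average. The purpose of wrapping is to make fine smoothing levels private. Without it, a fixed budget leads to Gaussian deconvolution at a fixed noise level, where Wasserstein rates are logarithmic [25].

### 3.2 Slices Dominate One-Shot Mechanisms

**Theorem 1.** Let $\mathcal M$ be a one-shot mechanism of strength $S$ and precision $b$, and let $g$ be a random frame. For all distributions $P,Q$ on $\mathbb B$,
$$\mathbb E_g\Big[\mathrm{TV}\big(\mathcal M[gP],\mathcal M[gQ]\big)^2\Big]\le CS\left(\frac{\ln\Omega}{\epsilon^2}\,\mathrm{SD}(P\|Q)+\frac{2^bd}{\Omega}\right).$$
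For non-interactive $\epsilon_0$-LDP protocols with $S=ne^{\epsilon_0}(e^{\epsilon_0}-1)^2$, the bound also holds with $\mathrm{KL}$ in place of $\mathrm{TV}^2$.

Consider $n=1$ and $\epsilon_0=\epsilon$. Up to the truncation term, no $\epsilon$-LDP channel in a random frame carries more than $C\ln\Omega$ times the information in one wrapped slice. This includes channels built from many slices or from slices of higher dimension.

### 3.3 Training Generative Models

Let $x_1,\dots,x_N$ be i.i.d. from a distribution $P$ on $\mathbb B$. We use the loss
$$L(Q)=-\frac1N\sum_{i=1}^N\ln p_Q(U_i,Y_i).$$
Its expectation is $\mathrm{SD}(P\|Q)$ plus a term that does not depend on $Q$. It needs no discriminator, since $p_Q$ is the mean of a bounded smooth function of a generated sample.

**Definition 6.** A *fit* is a distribution $\hat Q$ on $\mathbb B$, computed from the published slices, such that $L(\hat Q)\le L(P)+\epsilon\sqrt{d/N}$.

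> **Algorithm 1: Training on wrapped slices.**
> 1. Publish $(U_i,Y_i)_{i\le N}$ once.
> 2. Choose any class $\mathcal Q$ of distributions on $\mathbb B$.
> 3. Return $\hat Q\in\mathcal Q$ that minimizes $L$ over $\mathcal Q$ to within $\epsilon\sqrt{d/N}$.

Algorithm 1 returns a fit whenever $P\in\mathcal Q$. In particular, it always does so when $\mathcal Q$ consists of all distributions on $\mathbb B$. That choice uses no knowledge of the task or of the competing mechanism.

**Theorem 2 (Completeness).** Let $\Omega\ge2^bdN$, let $\hat Q$ be a fit, and let $g$ be an independent random frame. Every one-shot mechanism $\mathcal M$ of strength $S$ and precision $b$ satisfies
$$\mathbb E\,\mathrm{TV}\big(\mathcal M[gP],\mathcal M[g\hat Q]\big)\le\beta\qquad\text{whenever}\qquad N\ge\frac{C\,d\,S^2\ln^3\Omega}{\beta^4\epsilon^2}.\tag{1}$$

At constant privacy levels, this is $\tilde O(dn^2)$ records for local protocols and $\tilde O(dn^4)$ for curator sketches. The number of features used by $\mathcal M$ plays no role.

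**Corollary 1.** Let $\Omega\ge2^bdN$, and let $\mathcal M$ be one-shot with strength $S$ and precision $b$.

(i) Suppose $\mathcal M$ solves an invariant task with probability at least $p$ on every instance supported in $\mathcal X$. If $N$ is as in (1), a post-processing of the slices solves every instance on $\mathbb B$ with probability at least $p-\beta$.

(ii) Let $\mathcal Q$ be a class of distributions on $\mathbb B$ that contains $P$. Suppose that for every $Q\in\mathcal Q$ and every frame $g$, the mechanism $\mathcal M$ learns $gQ$ to $W_1$ error $\alpha$ with probability at least $2/3$. If $N$ is as in (1), Algorithm 1 achieves $W_1(P,\hat Q)\le2\alpha$ with probability at least $1-3\beta$.

(iii) In (ii), if $\mathcal Q$ is finite and $L$ is minimized exactly, then $N\ge CS\ln(e|\mathcal Q|)\ln\Omega/(\beta\epsilon^2)$ suffices.

Thus, if any one-shot mechanism learns a similarity-closed model class, ordinary training on the slices learns it too. The next result shows that the cost in (1) is necessary for its replacement guarantee.

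**Theorem 3 (Optimality).** Let $d\ge2$, $n\ge C$ and $2^b\ge4dn^2$. There are two one-shot mechanisms of precision $b$ on $n$ records: a local protocol with $S=2n$ and a curator sketch with $S=(e-1)n^2$. The following holds when $\mathcal M$ is either of them.

Suppose an $\epsilon$-LDP protocol on $N$ records, possibly fully interactive, outputs a distribution $\hat Q$ on $\mathbb B$ such that $\mathbb E\,\mathrm{TV}(\mathcal M[gP],\mathcal M[g\hat Q])\le1/200$ for every $P$ on $\mathbb B$. Then $N\ge c\,dS^2/\epsilon^2$.

### 3.4 Comparison with Adaptive Protocols

Let $\mathsf N_P(t)$ be the least number of balls of radius $t$, centered in $\mathbb B$, that cover the support of $P$.

**Proposition 2.** Let $P,Q$ be distributions on $\mathbb B$. Let $h=2^{-J}$ for an integer $J\ge1$, and let $\ell=\lceil4\ln(\mathsf N_P(h)/h)\rceil$. Then
$$W_1(P,Q)\le Ch+C\left(\frac{\ln\Omega}{\epsilon^2}\,\mathrm{SD}(P\|Q)+\frac{\ell\sqrt d}{h\Omega}\right)^{1/2}\sum_{j=0}^J2^{-j}\sqrt{\mathsf N_P\!\left(\frac{2^{-j}}{4\ell}\right)}.$$

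No structure is required of $Q$. A fit therefore adapts to the dimension of the data, whatever the architecture of the generator.

**Theorem 4 (Minimax rate).**

(i) Suppose $s\ge2$ and $\mathsf N_P(t)\le(A/t)^s$ for all $t\in(0,1]$. Every fit satisfies
$$\mathbb E\,W_1(P,\hat Q)\le C_{A,s}\,\ln^3\Omega\,\left(\frac d{N\epsilon^2}\right)^{1/(2s)}.$$

(ii) Let $s$ be an integer with $2\le s<d$. Let $\mathcal G_s$ be the class of images of $\mathrm{Unif}[0,1]^s$ under 1-Lipschitz maps into $\mathbb B$. Every estimator $\hat Q$ based on an $\epsilon$-LDP protocol on $N$ records, possibly fully interactive, satisfies
$$\sup_{P\in\mathcal G_s}\mathbb E\,W_1(P,\hat Q)\ge c_s\min\left\{1,\left(\frac d{N\epsilon^2}\right)^{1/(2s)}\right\}.$$

The class $\mathcal G_s$ satisfies the hypothesis of (i) with $A=2\sqrt s$. Taking $\Omega=N$, we see that $\epsilon$-LDP gradient methods improve on one slice per record by at most a factor $C_s\ln^3N$ in worst-case error over this class.

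For generators of high latent dimension, adaptivity can be essential.

**Proposition 3.** Let $\alpha\le c$ and $d\ge C/\alpha^2$. Consider learning a spherically symmetric distribution on $\mathcal X$, with unknown center, to $W_1$ error $\alpha$ with probability $2/3$. Every one-shot mechanism for this task, of any precision, has strength $S\ge e^{c/\alpha}$. A two-round $\epsilon$-LDP protocol solves it with $\mathrm{poly}(d,1/\alpha,1/\epsilon)$ records.

## 4 Final Remarks and Limitations

For similarity-invariant tasks, wrapped slicing loses only polynomially in sample size against the best one-shot measurement. Theorem 1 also gives the smoothed-sliced divergence an operational meaning. If it is small, then no one-shot mechanism of moderate strength and precision distinguishes the two distributions in a random frame.

The results have several limitations. They assume that the loss has been optimized, and we do not show that gradient descent or any polynomial-time method does so. The competing mechanism must work on the cube $\mathcal X$, whose diameter exceeds that of $\mathbb B$ by a factor of order $d^{3/2}$. Tasks tied to particular coordinates, such as matching the marginals of a table, are not invariant. Theorem 3 concerns the replacement guarantee, and individual tasks can be much cheaper. Theorem 4 compares locally private protocols and makes no claim about DP-SGD run by a trusted curator. Finally, we treat only $\epsilon\le1$. Slices of higher dimension may have a real advantage at the larger budgets used in the experiments of [1].

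## A Privacy Analysis

**Proof of Proposition 1.** The $j$-th Fourier coefficient of the law of $V_i$ modulo $2\pi$ is $e^{-j^2\sigma^2/2}=\kappa^{j^2}$. Its density with respect to the uniform law is therefore $1+\psi$. Since $j^2\ge1+3(j-1)$ and $\kappa\le1/5$,
$$\max\{\|\psi\|_\infty,\|\psi'\|_\infty\}\le2\sum_{j\ge1}j\kappa^{j^2}\le\frac{2\kappa}{(1-\kappa^3)^2}\le0.41\,\epsilon.\tag{2}$$
Put $a=0.41\epsilon$. The vector $U_i$ does not depend on the record. Given $U_i$, the log-ratio of the densities of $Y_i$ under two records is at most
$$\ln\frac{1+a}{1-a}\le\frac{2a}{1-a^2}\le\epsilon.\qquad\square$$

## B Proofs of the Completeness Results

For distributions $P,Q$ on $\mathbb B$, we write $\mu=P-Q$ and $\hat\mu(\xi)=\int e^{\mathrm i\xi\cdot x}d\mu(x)$.

**Lemma 1.** Let $\Lambda$ be a measure on $\mathbb R^d$ of total mass at most $m$. Suppose that for some $B\ge1$,
$$\int\big(1-\cos(\xi\cdot z)\big)\,d\Lambda(\xi)\le mB\|z\|\qquad\text{for all }z.$$
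With $\lambda$ and $O$ as in a random frame,
$$\mathbb E_{\lambda,O}\int|\hat\mu(\lambda O^\top\xi)|^2\,d\Lambda(\xi)\le m\left(\frac{200\ln\Omega}{\epsilon^2}\,\mathrm{SD}(P\|Q)+\frac{28B\sqrt d}{\Omega}\right).$$

*Proof.* Given $U$, the means of $e^{\mathrm iY}$ under $P$ and $Q$ differ by $\kappa\hat\mu(U)$. The modulus of this difference is at most twice the total variation distance. Pinsker's inequality therefore gives $\kappa^2\,\mathbb E|\hat\mu(U)|^2\le2\,\mathrm{SD}(P\|Q)$. With $\Phi(r)=\mathbb E_\theta|\hat\mu(r\theta)|^2$, this reads
$$\int_{1/\Omega}^{\Omega}\Phi(r)\,\frac{dr}r=2\ln\Omega\cdot\mathbb E|\hat\mu(U)|^2\le\frac{100\ln\Omega}{\epsilon^2}\,\mathrm{SD}(P\|Q).\tag{3}$$

Fix $\xi\ne0$. The vector $\lambda O^\top\xi$ has a uniform direction. Its length is independent of its direction and has density $1/(r\ln2)$ on $[\|\xi\|,2\|\xi\|]$. We split according to this length.

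- Lengths in $[1/\Omega,\Omega]$ contribute at most twice the bound in (3).
- Lengths below $1/\Omega$ contribute at most $4/\Omega^2$, because $|\hat\mu(\zeta)|\le2\|\zeta\|$.
- Lengths above $\Omega$ contribute at most $4$, and occur only if $\|\xi\|>\Omega/2$.

Averaging the hypothesis over $z\sim\mathcal N(0,4\Omega^{-2}I)$ gives
$$\Lambda(\|\xi\|>\Omega/2)\le3\int\big(1-e^{-2\|\xi\|^2/\Omega^2}\big)\,d\Lambda\le\frac{6mB\sqrt d}{\Omega}.$$
Integrating the three contributions against $\Lambda$ proves the lemma. $\square$

**Proof of Theorem 1.** For $x\in\mathcal X$, define
$$\varphi_i(x)=\frac{dR_i(x)}{d\nu_i}-1\in L^2(\nu_i),$$
and put $\varphi_i=0$ outside $\mathcal X$. Then $\|\varphi_i(x)\|^2\le\rho$. The function $\varphi_i$ is constant on grid cells, so its values span a finite-dimensional space. Let
$$D_i(g)=\Big\|\int\varphi_i(gx)\,d\mu(x)\Big\|_{L^2(\nu_i)}.$$

*Step 1: reduction to one record.* Change the laws of the records from $gP$ to $gQ$, one at a time. By property 1 of Definition 2 and data processing, the $i$-th change moves the output law by at most
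$$\mathrm{TV}(R_i[gP],R_i[gQ])\le D_i(g)/2.$$
The Cauchy–Schwarz inequality gives
$$\mathrm{TV}\big(\mathcal M[gP],\mathcal M[gQ]\big)^2\le\frac S{n\rho}\sum_{i=1}^nD_i(g)^2.\tag{4}$$

For a non-interactive $\epsilon_0$-LDP protocol, take $\nu_i=R_i(0)$ and $\rho=(e^{\epsilon_0}-1)^2$. The messages are independent given the seed, and $R_i[gQ]\ge e^{-\epsilon_0}\nu_i$. Hence
$$\mathrm{KL}\big(\mathcal M[gP]\,\|\,\mathcal M[gQ]\big)\le\sum_i\chi^2\big(R_i[gP]\,\|\,R_i[gQ]\big)\le e^{\epsilon_0}\sum_iD_i(g)^2.$$
So (4) holds with the local value of $S$, for $\mathrm{KL}$ and hence for $\mathrm{TV}^2$.

*Step 2: averaging over translations.* Fix $\lambda$ and $O$. Extend the integral over $t$ from $[-2d,2d)^d$ to $\mathbb R^d$ and apply Plancherel's theorem:
$$\mathbb E_t\,D_i(g)^2\le\int|\hat\mu(\lambda O^\top\xi)|^2\,d\Lambda_i(\xi),\qquad d\Lambda_i(\xi)=\frac{\|\hat\varphi_i(\xi)\|^2}{(4d)^d(2\pi)^d}\,d\xi.\tag{5}$$
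The total mass of $\Lambda_i$ is
$$(4d)^{-d}\int\|\varphi_i(x)\|^2dx\le(1+1/d)^d\rho\le e\rho.$$

*Step 3: averaging over rotations and scales.* The quantity $\|\varphi_i(x+z)-\varphi_i(x)\|^2$ vanishes when $x$ and $x+z$ share a cell. Otherwise it is at most $2\rho\,(\mathbf 1_{\mathcal X}(x)+\mathbf 1_{\mathcal X}(x+z))$. A shift by $\pm z$ moves at most a fraction $2^b\sqrt d\,\|z\|$ of a cell out of that cell, and $\mathcal X$ is a union of cells. By Plancherel's theorem again,
$$\int\big(1-\cos(\xi\cdot z)\big)\,d\Lambda_i=\frac1{2(4d)^d}\int\|\varphi_i(x+z)-\varphi_i(x)\|^2dx\le e\rho\cdot2^{b+1}\sqrt d\,\|z\|.$$
Apply Lemma 1 to (5) with $m=e\rho$ and $B=2^{b+1}\sqrt d$, and substitute the result into (4). $\square$

**Lemma 2.** Every fit satisfies
$$\mathbb E\,\mathrm{SD}(P\|\hat Q)\le C\epsilon\sqrt{d\ln\Omega/N}.$$
If $\hat Q$ minimizes $L$ exactly over a finite class $\mathcal Q$ containing $P$, then $\mathbb E\,\mathrm{SD}(P\|\hat Q)\le16\ln(e|\mathcal Q|)/N$.

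*Proof.* For fixed $Q$ we have $\mathrm{SD}(P\|Q)=\mathbb EL(Q)-\mathbb EL(P)$. Therefore
$$\mathrm{SD}(P\|\hat Q)\le\epsilon\sqrt{d/N}+2\sup_Q|L(Q)-\mathbb EL(Q)|,$$
where the supremum runs over all distributions on $\mathbb B$.

By (2), $|p_Q-1|\le1/2$. On this range $w\mapsto\ln(1+w)$ is 2-Lipschitz and vanishes at zero. Let $\eta_i$ be independent uniform signs. Symmetrization costs a factor $2$, and the contraction inequality [26, Theorem 4.12] costs twice the Lipschitz constant. Thus
$$\mathbb E\sup_Q|L(Q)-\mathbb EL(Q)|\le8\,\mathbb E\sup_Q\Big|\frac1N\sum_i\eta_i\big(p_Q(U_i,Y_i)-1\big)\Big|=8\,\mathbb E\sup_{x\in\mathbb B}\Big|\frac1N\sum_i\eta_i\,\psi(Y_i-U_i\cdot x)\Big|.$$
The equality holds because the sum is linear in $Q$.

By (2), the last average is $\epsilon\Omega$-Lipschitz in $x$, and each $\psi$ term is bounded by $\epsilon$. Restricting $x$ to a $1/(N\Omega)$-net of size at most $(3N\Omega)^d$ costs at most $\epsilon/N$. Hoeffding's maximal inequality bounds the expected maximum over the net by $C\epsilon\sqrt{d\ln(3N\Omega)/N}$. Since $\Omega\ge N\ge3$, the first claim follows.

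For the second claim, let $H^2$ be the mean of $(\sqrt{p_P}-\sqrt{p_Q})^2$ over $U$ and a uniform $y$. Since $p_P/p_Q\le3$, bounding $\mathrm{KL}$ by $\chi^2$ gives $\mathrm{SD}(P\|Q)\le(1+\sqrt3)^2H^2\le8H^2$. Markov's inequality for the square root of the likelihood ratio gives
$$\Pr\big(L(Q)\le L(P)\big)\le(1-H^2/2)^N\le e^{-N\,\mathrm{SD}(P\|Q)/16}.$$
Hence $\Pr(\mathrm{SD}(P\|\hat Q)>w)\le\min\{1,|\mathcal Q|e^{-Nw/16}\}$. Integrate over $w$. $\square$

**Proof of Theorem 2.** Apply Theorem 1 conditionally on $\hat Q$. Lemma 2 and the bound $2^bd/\Omega\le1/N$ give
$$\mathbb E\Big[\mathrm{TV}\big(\mathcal M[gP],\mathcal M[g\hat Q]\big)^2\Big]\le CS\sqrt{\frac{d\ln^3\Omega}{N\epsilon^2}}.$$
The theorem follows from Jensen's inequality. $\square$

**Proof of Corollary 1.** (i) Compute a fit $\hat Q$ over all distributions on $\mathbb B$ and draw a random frame $g$. Run $\mathcal M$ on $n$ synthetic records from $g\hat Q$, and convert its answer using $g$. With records from $gP$, this procedure would succeed with probability at least $p$. By Theorem 2, using $g\hat Q$ changes that probability by at most $\beta$.

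(ii) Suppose $Q\in\mathcal Q$ and $W_1(P,Q)>2\alpha$. Since $\lambda\ge1$, no answer is within $\alpha$ of both $gP$ and $gQ$. Hence $\mathrm{TV}(\mathcal M[gP],\mathcal M[gQ])\ge1/3$ for every $g$. Now apply Markov's inequality to Theorem 2.

(iii) By the same argument, the failure probability is at most $9\,\mathbb E[\mathrm{TV}(\mathcal M[gP],\mathcal M[g\hat Q])^2]$. Bound this using Theorem 1 and the second part of Lemma 2. $\square$

## C Proofs of the Wasserstein Upper Bounds

**Proof of Proposition 2.** Let $\Gamma\in\mathbb R^{\ell\times d}$ have i.i.d. $\mathcal N(0,1/\ell)$ entries. Put $\mathbf A=\lambda\Gamma O$, where $\lambda$ and $O$ are as in a random frame and independent of $\Gamma$. Chernoff's bound gives
$$\Pr(\chi^2_\ell\le\ell/4)\le e^{-\ell/4},\qquad\Pr(\chi^2_\ell\ge4\ell)\le e^{-0.8\ell}.$$
So for each fixed $z$,
$$\Pr\big(\|\mathbf Az\|<\tfrac12\|z\|\big)\le\frac h{\mathsf N_P(h)},\qquad\Pr\big(\|\mathbf Az\|>4\|z\|\big)\le h,\qquad\mathbb E\|\mathbf Az\|\le2\|z\|.\tag{6}$$
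Let $\overline W$ be the transport distance on $\mathbb R^\ell$ for the cost $\min\{\|x-y\|,1\}$.

*Step 1: dimension reduction.* Let $F\subset\mathbb B$ be an $h$-net of the support of $P$ with $\mathsf N_P(h)$ points. Let $\pi$ map each point to a nearest point of $F$. Call $y$ *bad* if $\|\mathbf A(y-z)\|<\frac12\|y-z\|$ for some $z\in F$. By (6), the expected $Q$-mass of the bad points is at most $h$.

Let $x$ be in the support of $P$, and let $y\in\mathbb B$ not be bad. Since $\|\pi x-y\|\le2$,
$$\|x-y\|\le h+2\min\{\|\mathbf A(\pi x-y)\|,1\}\le h+2\|\mathbf A(x-\pi x)\|+2\min\{\|\mathbf Ax-\mathbf Ay\|,1\}.$$
Every coupling of $\mathbf AP$ and $\mathbf AQ$ lifts to a coupling of $P$ and $Q$. Lift an optimal one, charge $2$ for each bad $y$, and average over $\mathbf A$. This gives
$$W_1(P,Q)\le7h+2\,\mathbb E\,\overline W(\mathbf AP,\mathbf AQ).\tag{7}$$

*Step 2: decomposition into scales.* Put $t_j=2^{-j}$ and $\mu_{\mathbf A}=\mathbf AP-\mathbf AQ$. Let $\mathbb B_j$ be the centered ball of radius $t_j$ in $\mathbb R^\ell$, with volume $|\mathbb B_j|$, and let $k_j$ be the uniform density on it.

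By duality, $\overline W(\mathbf AP,\mathbf AQ)$ is the supremum of $\int f\,d\mu_{\mathbf A}$ over 1-Lipschitz $f$ with $|f|\le1/2$. For such $f$, set $f_j=f*k_j*k_{j+1}*\dots*k_J$. Then $\|f-f_J\|_\infty\le h$. For $j\ge1$,
$$f_j-f_{j-1}=(f-f*k_{j-1})*k_j*\dots*k_J,\qquad\|f-f*k_{j-1}\|_\infty\le2t_j.$$
Write $f=(f-f_J)+\sum_{j=1}^J(f_j-f_{j-1})+f_0$, and move the symmetric kernel $k_j$ onto $\mu_{\mathbf A}$ in the term with index $j$. We obtain
$$\overline W(\mathbf AP,\mathbf AQ)\le2h+2\sum_{j=0}^Jt_j\,\|\mu_{\mathbf A}*k_j\|_1.\tag{8}$$

*Step 3: from $L^1$ to $L^2$.* Let $F_j$ be a $t_j/(4\ell)$-net of the support of $P$ with $\mathsf N_P(t_j/(4\ell))$ points. Let $q_j$ be the $P$-mass of the points $x$ for which $\mathbf Ax$ is farther than $t_j/\ell$ from $\mathbf AF_j$. By (6), $\mathbb Eq_j\le h$.

Let $E_j$ be the union of the balls of radius $(1+1/\ell)t_j$ around the points of $\mathbf AF_j$. Its volume is at most $e|F_j||\mathbb B_j|$. The density $\mathbf AP*k_j$ has mass at most $q_j$ outside $E_j$. Since $\mu_{\mathbf A}*k_j$ integrates to zero, the Cauchy–Schwarz inequality on $E_j$ gives
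$$\|\mu_{\mathbf A}*k_j\|_1=2\int(\mu_{\mathbf A}*k_j)_+\le2q_j+2\sqrt{e|F_j|}\,\Big(|\mathbb B_j|\,\|\mu_{\mathbf A}*k_j\|_2^2\Big)^{1/2}.\tag{9}$$

*Step 4: back to slices.* By Plancherel's theorem, $|\mathbb B_j|\,|\hat k_j|^2/(2\pi)^\ell$ is a probability density on $\mathbb R^\ell$. Let $w$ have this density, independently of $\lambda,\Gamma,O$. Then
$$|\mathbb B_j|\,\|\mu_{\mathbf A}*k_j\|_2^2=\mathbb E_w\,|\hat\mu(\lambda O^\top\Gamma^\top w)|^2.$$
For $\|y\|\le2t_j$, the set $\mathbb B_j\cap(\mathbb B_j+y)$ contains a ball of radius $t_j-\|y\|/2$. So for all $y$,
$$\mathbb E_w\cos(w\cdot y)=\frac{|\mathbb B_j\cap(\mathbb B_j+y)|}{|\mathbb B_j|}\ge1-\frac{\ell\|y\|}{2t_j}.$$
Since $\mathbb E\|\Gamma z\|\le\|z\|$, the law of $\Gamma^\top w$ satisfies the hypothesis of Lemma 1 with $m=1$ and $B=\ell/h$. Hence
$$\mathbb E\Big[|\mathbb B_j|\,\|\mu_{\mathbf A}*k_j\|_2^2\Big]\le\frac{200\ln\Omega}{\epsilon^2}\,\mathrm{SD}(P\|Q)+\frac{28\ell\sqrt d}{h\Omega}.$$
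Combine this with (7)–(9) and Jensen's inequality. $\square$

**Proof of Theorem 4(i).** Put $u=d/(N\epsilon^2)$ and $\mathsf L=\ln\Omega\ge1$. If $\mathsf Lu^{1/(2s)}>1/2$, the claim follows from $W_1\le2$.

Otherwise, let $h=2^{-J}$ be the least power of two that is at least $\mathsf Lu^{1/(2s)}$. Then $N^{-1/4}\le h\le1/2$. It follows that $J+1\le C\mathsf L$, that $\ell\le C_{A,s}\mathsf L$, and that $\ell\sqrt d/(h\Omega)\le\ell\sqrt u$.

By Lemma 2, the quantity in parentheses in Proposition 2 has expectation at most $C_{A,s}\mathsf L^{3/2}u^{1/2}$. Since $s\ge2$, the sum in Proposition 2 is at most
$$(J+1)\,h\,(4A\ell/h)^{s/2}\le C_{A,s}\,\mathsf L\,h\,u^{-1/4}.$$
Jensen's inequality now gives
$$\mathbb EW_1(P,\hat Q)\le C_{A,s}\mathsf L^{7/4}h\le C_{A,s}\mathsf L^3u^{1/(2s)}.\qquad\square$$

## D Proofs of the Lower Bounds

**Lemma 3.** Let $K\ge8$, and let $v_1,\dots,v_K$ be independent and uniform on $\{\pm D^{-1/2}\}^D$. Let
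$$P_v=\frac1K\sum_{a=1}^KP_{a,v_a},$$
where the $P_{a,v_a}$ are arbitrary distributions. Let $Z$ be the transcript of an $\epsilon$-LDP protocol on $N$ i.i.d. records from $P_v$. Given $Z$, let $v'$ be an independent draw from the posterior law of $v$. If $N\epsilon^2\le DK^2/32$, then $\mathbb E\langle v_a,v_a'\rangle\le1/2$ for every $a$.

*Proof.* Let $P_0,P_1$ be two of these mixtures that differ only in $v_a$, so that $\mathrm{TV}(P_0,P_1)\le1/K$. The likelihood ratio of the corresponding transcripts is $\prod_i(1+w_i(z))$, where
$$w_i(z)=\frac{\int f_i(z,x)\,d(P_1-P_0)(x)}{\int f_i(z,x)\,dP_0(x)}.$$
By Definition 1, $|w_i|\le(e^\epsilon-1)/K\le2\epsilon/K\le1/4$.

For fixed records, $\prod_if_i(z,x_i)$ integrates to one over $z$. Integrate this identity against the signed measure $(2P_1-P_0)^{\otimes N}$, which has total mass one. The result is
$$\mathbb E_{P_0}\prod_i(1+2w_i)=1.$$
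For $|w|\le1/4$ we have $(1+w)^2\le(1+2w)e^{2w^2}$. So the KL divergence between the two transcript laws is at most
$$\ln\mathbb E_{P_0}\prod_i(1+w_i)^2\le\frac{8N\epsilon^2}{K^2}\le\frac D4.$$
By independence of the $v_a$ and convexity of KL,
$$I(v_a;Z)\le I(v_a;Z\mid v_{-a})\le D/4.$$

Let $m_j$ be the posterior mean of the sign of the $j$-th coordinate of $v_a$. Pinsker's inequality gives $\mathbb Em_j^2\le2I(v_{aj};Z)$. The coordinates are independent under the prior, so
$$\mathbb E\langle v_a,v_a'\rangle=\frac1D\sum_j\mathbb Em_j^2\le\frac2D\,I(v_a;Z)\le\frac12.\qquad\square$$

If $\hat Q$ is computed from $Z$, then $(v,\hat Q)$ and $(v',\hat Q)$ have the same law. So for any pseudometric $\mathrm{dist}$ on distributions,
$$\mathbb E\,\mathrm{dist}(P_v,P_{v'})\le2\,\mathbb E\,\mathrm{dist}(P_v,\hat Q).\tag{10}$$

**Proof of Theorem 3.** Take $D=d-1$. Let $P_v$ be uniform on the $K$ points $(a/(2K),\,v_a/2)\in\mathbb B$, where $K\in[8,n^2]$ is chosen below. Distinct points of this form are at distance at least $\min\{1/(2K),d^{-1/2}\}$. This exceeds the cell diameter $2^{-b}\sqrt d$, so every frame sends them to distinct cells.

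Suppose that $N\epsilon^2\le DK^2/32$. Let $p$ be the fraction of indices with $v_a\ne v_a'$. Since $\mathbf 1\{v_a\ne v_a'\}\ge(1-\langle v_a,v_a'\rangle)/2$, Lemma 3 gives $\mathbb Ep\ge1/4$. Hence $\Pr(p\ge1/8)\ge1/7$. For each mechanism we show that
$$\mathbb E\,\mathrm{TV}\big(\mathcal M[gP_v],\mathcal M[gP_{v'}]\big)>1/100.$$
By (10), this contradicts the assumed accuracy. Fix a frame $g$, and fix $v,v'$ with $p\ge1/8$.

*The local protocol.* The public seed assigns an independent uniform sign to each cell. Each user reports the sign of their cell with probability $2/3$, and the opposite sign otherwise. The output consists of the seed and the reports. Here $\epsilon_0=\ln2$ and $S=2n$. Take $K=\lfloor n/6000\rfloor$.

Given the seed, the mean reports under $gP_v$ and $gP_{v'}$ differ by $T/(3K)$, where $T$ is a sum of $2pK$ independent signs of the seed. The Paley–Zygmund inequality gives $\Pr(T^2\ge pK)\ge1/12$. On this event the means differ by at least $(72K)^{-1/2}$.

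Threshold the average report at the midpoint of the two means. Chebyshev's inequality shows that the conditional total variation distance is at least $1-576K/n\ge0.9$. The expected distance is therefore at least $0.9/84>1/100$.

*The curator sketch.* Publish the histogram over all cells, with independent $\mathcal N(0,1)$ noise added to each count. Here $S=(e-1)n^2$. Take $K=\lfloor n^2/200\rfloor$.

Sum the noisy counts of the $pK$ cells that carry mass under $gP_v$ but not under $gP_{v'}$. Under $gP_v$, the sum has mean $np$ and variance at most $np+pK$. Under $gP_{v'}$, it has mean zero and variance $pK$. By Chebyshev's inequality, the total variation distance is at least $1-32(n+2K)/n^2\ge1/2$. The expected distance is at least $1/14$.

In both cases $K\ge cS$, so $N\epsilon^2>DK^2/32\ge c\,dS^2$. $\square$

**Proof of Theorem 4(ii).** Let $D=d-s$, so that $D\ge d/(s+1)$. Let $M\ge3$ be the least integer with $DM^{2s}\ge32N\epsilon^2$. Divide $[0,1]^s$ into $K=M^s$ cubes of side $1/M$.

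For $z$ in the $a$-th cube, let $\delta(z)$ be its distance to the boundary of that cube, and put $H_v(z)=\delta(z)v_a$. The map $H_v$ is continuous, and it is 1-Lipschitz on each cube. It is therefore 1-Lipschitz on $[0,1]^s$. Also $\|H_v\|\le1/(2M)$. The generator
$$G_v(z)=\Big(\frac z{2\sqrt s},\ \frac{H_v(z)}2\Big)$$
is 1-Lipschitz and takes values in $\mathbb B$. Its output law $P_v\in\mathcal G_s$ has the form required by Lemma 3.

Every $P_v$ is supported in $[0,1/(2\sqrt s)]^s\times\{\|w\|\le1/(4M)\}$. On this set, the function
$$f(y,w)=M\langle H_v(2\sqrt s\,y),w\rangle$$
has Lipschitz constant at most $\sqrt s/2+1/2\le\sqrt s$. Using $f$ as a test function, with $z$ uniform on $[0,1]^s$,
$$\sqrt s\,W_1(P_v,P_{v'})\ge\frac M2\,\mathbb E_z[\delta(z)^2]\cdot\frac1K\sum_a\big(1-\langle v_a,v_a'\rangle\big).$$
We have $\delta\ge1/(4M)$ on a fraction $2^{-s}$ of each cube. So Lemma 3 gives $\mathbb EW_1(P_v,P_{v'})\ge c_s/M$. The theorem follows from (10) and the choice of $M$. $\square$

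**Proof of Proposition 3.** *Lower bound.* Fix an integer $k\ge8$. Let $\vartheta$ be uniform on $\{2\pi j/k\}_{0\le j<k}$, and let $\vartheta'=\vartheta+\pi/k$. Put
$$a=\sqrt{2+\cos\vartheta},\qquad a'=\sqrt{2+\cos\vartheta'}.$$
Independently, draw $G\sim\mathcal N(0,I/(16d))$ and set $\bar G=G\,\mathbf 1\{\|G\|\le1/2\}$. Let $P$ and $Q$ be the laws of $a\bar G$ and $a'\bar G$. Both are spherically symmetric and supported in $\mathbb B$.

We first show that $P$ and $Q$ are far apart. With probability at least $1/8$, $\vartheta'$ lies in $[\pi/4,3\pi/4]$. In that case $\cos\vartheta'$ is at distance at least $(\pi/k)\sin(\pi/8)$ from every possible value of $\cos\vartheta$. So the laws of $a$ and $a'$ are at $W_1$ distance at least $c/k$. Moreover,
$$\mathbb E\big|4\|a\bar G\|-a\big|\le\sqrt3\,\mathbb E\big|16\|G\|^2-1\big|\le\sqrt{6/d},$$
and the same holds for $a'$. Since the norm is 1-Lipschitz, $W_1(P,Q)\ge c/k$ once $d\ge Ck^2$.

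We next show that their Fourier transforms are close. For $u\ge0$, the function $F(\zeta)=e^{-u(2+\cos\zeta)}$ is entire and $2\pi$-periodic. It satisfies $|F|\le1$ on the strip $|\mathrm{Im}\,\zeta|\le1$, because $\cosh1<2$. Its $j$-th Fourier coefficient is therefore at most $e^{-|j|}$ in modulus. Only the coefficients at odd multiples of $k$ contribute to $\mathbb EF(\vartheta)-\mathbb EF(\vartheta')$, each with a factor of two. Hence
$$|\mathbb EF(\vartheta)-\mathbb EF(\vartheta')|\le5e^{-k}.$$
With $u=\|\xi\|^2/(32d)$, these two expectations are the characteristic functions of $aG$ and $a'G$ at $\xi$. Also $\Pr(\bar G\ne G)\le e^{-0.8d}\le e^{-k}$. It follows that $\sup_\xi|\hat\mu(\xi)|\le9e^{-k}$.

Choose $k\asymp1/\alpha$ so that $W_1(P,Q)>2\alpha$. A mechanism that solves the task has $\mathrm{TV}(\mathcal M[gP],\mathcal M[gQ])\ge1/3$ for every frame $g$. By (4), (5) and the bound $e\rho$ on the mass of $\Lambda_i$,
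$$\frac19\le eS\sup_\xi|\hat\mu(\xi)|^2\le81\,e\,S\,e^{-2k}.$$
Thus $S\ge e^{c/\alpha}$.

*Upper bound.* The center of symmetry $x_0$ is the mean of the distribution, and $\mathcal X$ has diameter $O(d^{3/2})$.

In the first round, half of the users release their records through the Laplace mechanism. Let $\hat x_0$ be the average of the reports, projected onto the closure of $\mathcal X$. By Chebyshev's inequality, polynomially many users give $\|\hat x_0-x_0\|\le\alpha/4$ with probability $0.9$.

In the second round, each remaining user rounds $\|x_i-\hat x_0\|$ to a multiple of $\alpha/4$. The user releases the indicator vector of this value through the Laplace mechanism. There are $O(d^{3/2}/\alpha)$ possible values. So polynomially many users determine the law of the rounded radius to $W_1$ error $\alpha/4$ with probability $0.9$.

Output the spherically symmetric distribution with center $\hat x_0$ and the estimated radial law. The error in the center, its effect on the radii, the rounding and the estimation each contribute at most $\alpha/4$. $\square$
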